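# Exponential Lower Bounds for Policy Function Iteration with a Logarithmic Barrier: A Concave Model with Six Capital Goods

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper derives lower bounds for the Policy Function Iteration algorithm combined with piecewise linear approximation and a logarithmic barrier. For every large $n$ it constructs a concave model with six capital goods, $O(n^2)$ exogenous states and $O(n^3)$ nonnegativity constraints on allocation shares. All data, including the discount factor, are rationals of $O(n^2)$ bits. Two theorems are proved. First, on a uniform grid with any step $h$, the algorithm started from zero keeps an error above $h/(10^4n)$ for $2^{n-1}$ iterations. This holds for every choice of barrier parameters, even if they change at each iteration and depend on the exogenous state. Second, one coordinate of the path of barrier maximizers crosses almost its whole range $2^{n-1}$ times. The first theorem cannot be extended to all parameters that also depend on the endogenous state.

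**Keywords:** lower bounds, numerical dynamic programming, inequality constraints, barrier method.

**JEL Classification:** C61, C63, C65

## 1. Introduction

Pierri (n.d.) solves recursive models with inequality constraints by combining Policy Function Iteration (PFI), piecewise linear approximation (PLA) and a logarithmic barrier whose parameter $\mu(z)$ may depend on the exogenous state. His bound on the fixed point error (FPE) rests on an estimate of Santos and Rust (2004) of the form $e_{t+1}\le Ce_t^{1.5}$. The constant $C$ grows with $1/(1-\beta)$, the inverse grid size and the inverse curvature of the return. The estimate is informative only once $e_t<C^{-2}$.

There is a reason to hope for much more. PFI is a Newton method (Puterman and Brumelle, 1979). Newton's method with a gradually reduced logarithmic barrier solves linear programs in polynomial time (Renegar, 1988). A good schedule for $\mu(z)$ might therefore give an iteration count polynomial in the size of the model and in $\ln(1/(1-\beta))$, at least when the number of endogenous states is fixed.

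This paper shows that no such schedule exists. Theorem 3.1 gives a concave model of size polynomial in $n$, with six endogenous states, on which the algorithm started from zero needs more than $2^{n-1}$ iterations to reach accuracy $h/(10^4n)$. One model serves for all uniform grids and all schedules, including those chosen with knowledge of the solution. Theorem 3.2 shows that the path of barrier maximizers in this model oscillates exponentially often. Proposition 3.3 shows that no bound valid for all schedules is possible if $\mu$ may also depend on the endogenous state.

The closest results concern finite Markov decision processes without a barrier. Fearnley (2010), building on Friedmann (2009), proved an exponential lower bound for policy iteration. Hollanders, Delvenne and Jungers (2012) extended it to discounting. Christ and Yannakakis (2022) obtained lower bounds that survive small perturbations of the data, and Zhong and Ye (2026) treated deterministic processes. These results do not cover a term of arbitrary size that the user retunes at each iteration. Moreover, their direct translation into concave models uses one capital good per state. For regularized policy iteration with a fixed parameter, the known guarantees are linear convergence at rate $\beta$ (Geist, Scherrer and Pietquin, 2019) and local quadratic convergence (Li et al., 2023).

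Allamigeon et al. (2018) constructed linear programs with exponentially complex central paths, and arXiv:2612.34243 does so for Markov decision processes. Those paths can still be followed in a number of steps polynomial in the bit length of the data. For the barrier in the Bellman equation, even that weaker guarantee fails.

The construction borrows three ideas. Repeated folding comes from Klee and Minty (1972); see also Murty (1980) and Melekopoglou and Condon (1994). Delaying a large improvement by offering many small ones is Friedmann's deceleration lane. Rescaling an action through a self-loop goes back to Schweitzer (1971). The additions here are two capital goods that measure the barrier parameter, a counter that cannot be shortened by manipulating its input, and a realization in fixed dimension.

Section 2 presents the model and the algorithm. Section 3 gives the example and the results. Section 4 concludes. All proofs are in the Appendix.

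## 2. Preliminaries

### 2.1 The Model

The endogenous state is a vector of capital stocks in $K=\{k\in\mathbb R^d_+:\sum_i k_i\le1\}$. The exogenous state follows a Markov chain on a finite set $Z$ with matrix $P$. The discount factor is $\beta\in(0,1)$.

In state $z$, good $i$ can be allocated among $m_i(z)$ activities. Activity $a$ turns one unit of it into a return $\rho_{ia}(z)\in[-1,1]$ and a bundle $o_{ia}(z)\in K$. The decision variables are shares $\pi_{ia}$, with $\sum_a\pi_{ia}=1$ and inequality constraints $\pi_{ia}\ge0$. The law of motion and the return are

$$k'=\sum_{i,a}k_i\pi_{ia}\,o_{ia}(z),\qquad u=\sum_{i,a}\left[\rho_{ia}(z)k_i\pi_{ia}-\omega(k_i\pi_{ia})^2\right],\tag{1}$$

where $\omega>0$. In the quantities $k_i\pi_{ia}$, the technology is linear and the return is a strictly concave quadratic. The value function is therefore concave.

### 2.2 The Approximation Method

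A *grid with step* $h\in(0,1]$ is a triangulation of $K$ that has the corner $hK$ as one of its simplices. The standard uniform subdivisions have this property. Functions are computed at the vertices and extended by PLA. The Sup-Norm is denoted by $\|\cdot\|$.

### 2.3 The Barrier Algorithm

For a function $W$ and a parameter $\mu\ge0$, put

$$\Phi(W,\mu;k,z,\pi)=u+\mu\sum_{i,a}\ln\pi_{ia}+\beta\sum_{z'}P(z,z')W(k',z').\tag{2}$$

The barrier term is omitted if $\mu=0$. Let $W^{h,\mu}$ be the unique piecewise linear function that satisfies $W=\max_\pi\Phi$ at the vertices. The function to be computed is $W^h=W^{h,0}$.

**Algorithm 1 (barrier PFI).** Set $W_0=0$. For $t=0,1,\dots$:

I) Select any parameters $\mu_t(z)\ge0$, $z\in Z$.

II) Improvement: at each vertex and each $z$, find shares $\pi$ that maximize $\Phi(W_t,\mu_t(z);k,z,\pi)$.

III) Evaluation: with these shares, solve $W_{t+1}(k,z)=\Phi(W_{t+1},\mu_t(z);k,z,\pi)$ at the vertices.

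This is PFI applied to Pierri's equation 8, with the added freedom to change the parameters at every iteration.

## 3. Lower Bounds for Numerical Dynamic Programming with a Barrier

### 3.1 The Structure of the Example

Throughout, $d=6$ and $n$ is sufficiently large. Define

$$\Lambda=8^{n+4},\quad X=\Lambda/512,\quad L_j=4j^2,\quad \delta=\Lambda^{-n-1},\quad\kappa=\Lambda^{-2n-3},\quad\nu=\Lambda^{-2n-5},$$

$$\theta=4^{-L_{n+1}}\nu/\Lambda,\quad\eta=\theta^2,\quad\varepsilon_5=\eta^6,\quad\varepsilon_6=\varepsilon=\eta^8,\quad\omega=\eta^9,\quad\beta=1-\varepsilon/2.$$

**Shocks.** There are $N=2n+1$ *regimes*: the slow regimes $1,\dots,n+1$ and the fast regimes $1',\dots,n'$. The set $Z$ consists of the regimes and their ordered pairs. From regime $r$, the chain stays at $r$ with probability $(1-\varepsilon)/\beta$ and moves to each pair $(r,\bar r)$ with probability $\varepsilon/(2N\beta)$. From $(r,\bar r)$ it moves to $\bar r$.

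**Prices.** The shadow prices of a function $W$ on the corner simplex are

$$p_i(z)=[W(h\mathbf e_i,z)-W(0,z)]/h,$$

where $\mathbf e_i$ is the $i$th unit vector. Let $\lambda_{n+1}=\lambda_n=1/(1000n)$, let $\lambda_j=\lambda_{j+1}/(1000n)$ for $j<n$, and let $\lambda_{i'}=\lambda_i/(1000n)$. For each regime define

$$x_r=\frac{p_1(r)-\frac12[p_2(r)+p_3(r)]}{\lambda_r},$$

and write $q_i=x_{i'}$. Slow regime $j$ has an *input* $y_j$ and an *alarm* $A_j$:

$$y_j=x_{j+1}\ (j<n),\qquad y_n=1-\sum_r[1-p_5(r)],\qquad y_{n+1}=1-\sum_r[1-p_6(r)],$$

$$A_j=\sum_{1\le i<j}\Lambda^i(1-q_i).$$

Put $s_j=2y_j-1$.

**Targets and speeds.** In a regime, each activity $a$ of good 1 has a *speed* $c_a\in[\theta,1]$ and a *target* $F_a$, which is an affine function of the prices.

Fast regime $i'$ has two activities, with speed 1 and targets $x_i$ and $1-x_i$.

Slow regime $j$ has activities $(\ell,e)$, with integer *level* $|\ell|\le L_j$ and *index* $0\le e\le n$. The target is $f_\ell(s_j)+d_e(A_j)$, where

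$$f_\ell(s)=\nu(4L_j\ell s-\ell^2)\ \ (|\ell|<L_j),\qquad f_{\pm L_j}(s)=\pm2s-1,\qquad d_e(A)=\kappa\sum_{i=1}^e\Big(A-\frac{\Lambda^i}{10}\Big).$$

The speed is $c_\ell=4^{-|\ell|}$ for $|\ell|<L_j$, and $c_{\pm L_j}=\theta$.

Every target in regime $r$ has the form $F_a=\phi_a^0+\phi_a^1U_r+\phi_a^2V_r$, with $|\phi^1_a|\le1$ and $0\le\phi_a^2\le1$. Here $U_j$ and $V_j$ are the linear parts of $4y_j$ and $n\kappa A_j$, while $U_{i'}=x_i$ and $V_{i'}=0$ (with $\phi_a^2=0$).

**Technology in regime $r$.**

- Activity $a$ of good 1 pays $\lambda_rc_a\phi_a^0$. With $\tilde c=(c_a-\varepsilon)/(1-\varepsilon)$, it yields $1-\tilde c$ of good 1 and $c_a\phi_a^2/4$ of good 4. It yields $\frac12(\tilde c-c_a\phi_a^2/4)\pm c_a\phi_a^1/8$ of goods 2 and 3 respectively.
- Goods 2, 3 and 4 have one activity, storage, which pays zero and leaves the good unchanged.
- Good $i\in\{5,6\}$ has 16 activities, all yielding $\frac{1-\varepsilon_i}{1-\varepsilon}\mathbf e_i$. The first pays $\varepsilon_i$ and the others pay zero.

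The bundles are nonnegative because $\tilde c\ge c_a/2$. The returns lie in $[-1,1]$ because $|\phi_a^0|\le4N+1$.

**Technology in state $(r,\bar r)$.** Every good has one activity, which pays zero. Goods 5 and 6 yield nothing. Good $i\le4$ yields

$$\tfrac18(1,\dots,1)+\alpha\,(1,-\tfrac12,-\tfrac12,0,0,0)+\alpha'\mathbf e_5+\alpha''\mathbf e_6.$$

The coefficients depend on $(i,r,\bar r)$. They are chosen so that the linear form

$$\frac{\beta}{2N}\sum_{\bar r}\left[\alpha\lambda_{\bar r}x_{\bar r}+\alpha'p_5(\bar r)+\alpha''p_6(\bar r)\right]\tag{3}$$

equals $0$, $4\lambda_rU_r$, $-4\lambda_rU_r$ and $4\lambda_rV_r$ for $i=1,2,3,4$ respectively. In absolute value, the coefficients required by $U_r$ are at most $32N/(1000n\beta)$. Those required by $V_r$ are at most $8Nn\Lambda^{-n-3}(1000n)^{n+1}/\beta$. Both bounds are below $1/8$, so the bundles belong to $K$.

Call this model $\mathcal M_n$. It has $O(n^2)$ exogenous states, $O(n^3)$ inequality constraints in each, and rational data of $O(n^2)$ bits.

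The intuition is as follows. A slow regime tries to set $x_j$ near $\psi(y_j)$, where

$$\psi(y)=\max\{0,|4y-2|-1\}.$$

When $y_j$ travels between 0 and 1, $x_j$ must fall to 0 and return to 1, so the number of trips doubles from each regime to the one below. To return, the regime must climb its levels one at a time. Movement in a lower regime disturbs the alarm and restarts the climb. Finally, a barrier strong enough to interfere with any of this lowers the prices of goods 5 and 6, which restarts the top regimes.

### 3.2 Main Results

**Theorem 3.1:** *Let $n$ be sufficiently large, and consider $\mathcal M_n$ on any grid with step $h$. Then $\|W^h\|\le2$. For every choice of parameters $\mu_t(z)\ge0$, the iterates of Algorithm 1 satisfy*

$$\|W_t-W^h\|>\frac{h}{10^4\,n}\qquad\text{for all }t\le2^{n-1}.$$

*The inequality persists if any function of $z$ alone is added to $W_t$.*

Proof: see the Appendix.

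Thus no schedule gives an iteration bound polynomial in the size of the model, $1/h$, $\ln(1/(1-\beta))$, $\ln(1/\omega)$ and the inverse accuracy. The last sentence of the theorem shows that the error is not a mere shift in level caused by the barrier.

**Theorem 3.2:** *Under the same assumptions there are parameters $0=\mu^0<\mu^1<\dots<\mu^{2^{n-1}}$ with the following property. At the state $(h\mathbf e_1,1')$, the maximizer associated with $W^{h,\mu^i}$ gives the activity with target $x_1$ a share of at least $0.99$ for even $i$, and at most $0.01$ for odd $i$.*

Proof: see the Appendix.

Pierri's footnote 6 suggests that the barrier parameter may depend on $k$ as well. Theorem 3.1 cannot be extended that far.

**Proposition 3.3:** *For any model of Section 2.1, any grid and any $\tau>0$, there are parameters $\mu_0(k,z)>0$ such that, with $\mu_1=0$, Algorithm 1 gives $\|W_2-W^h\|<\tau$.*

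Proof: see the Appendix. These parameters encode the solution, so the proposition does not provide an algorithm.

**Remark 1:** The model is easy to solve by other means. Dropping the quadratic term changes $W^h$ by at most $\omega/(1-\beta)=2\eta$ and makes it linear in $k$. The prices then solve a linear program of polynomial size: minimize their sum subject to $p_i(z)\ge\rho_{ia}(z)+\beta\sum_{z'}P(z,z')\,o_{ia}(z)\cdot p(z')$.

**Remark 2:** The discount factor has to be very close to one. With $\mu_t=0$, PFI reduces the FPE by at least the factor $\beta$ at each iteration after the first. In terms of $\beta$, the lower bound is $\exp\big(c\sqrt{\ln(1/(1-\beta))}\big)$ for a constant $c>0$.

## 4. Conclusions

The polynomial guarantee of the logarithmic barrier does not carry over from linear programming to PFI. The obstruction is present with six endogenous states, exact maximization and exact policy evaluation. Neither refining the grid nor tuning $\mu(z)$ removes it.

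The result has limits. The barrier is placed on shares, the curvature $\omega$ is very small, and the error is exhibited on the corner simplex, which explains the factor $h$. The return is smooth in the decision variables, but no smoothness is claimed for its reduced form in $(k,k')$. The number six is not claimed to be minimal. In particular, this paper does not settle the case of one endogenous state.

## References

Allamigeon, X., Benchimol, P., Gaubert, S. and Joswig, M. *"Log-Barrier Interior Point Methods Are Not Strongly Polynomial"*, SIAM J. Applied Algebra and Geometry, 2018, 2(1).

Christ, M. and Yannakakis, M. *"The Smoothed Complexity of Policy Iteration for Markov Decision Processes"*, arXiv:2212.00083, 2022.

Fearnley, J. *"Exponential Lower Bounds for Policy Iteration"*, ICALP, 2010.

Friedmann, O. *"An Exponential Lower Bound for the Parity Game Strategy Improvement Algorithm as We Know It"*, LICS, 2009.

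Geist, M., Scherrer, B. and Pietquin, O. *"A Theory of Regularized Markov Decision Processes"*, ICML, 2019.

Hollanders, R., Delvenne, J.-C. and Jungers, R. *"The Complexity of Policy Iteration Is Exponential for Discounted Markov Decision Processes"*, IEEE CDC, 2012.

Klee, V. and Minty, G. *"How Good Is the Simplex Algorithm?"*, Inequalities III, Academic Press, 1972.

Li, Z., Hu, C., Wang, Y., Zhan, G., Li, J., Lyu, Y. and Li, S. E. *"Bridging the Gap between Newton–Raphson Method and Regularized Policy Iteration"*, arXiv:2310.07211, 2023.

*"Markov Decision Processes Have Exponential Straight Line Complexity"*, arXiv:2612.34243, 2026.

Melekopoglou, M. and Condon, A. *"On the Complexity of the Policy Improvement Algorithm for Markov Decision Processes"*, ORSA J. Computing, 1994, 6(2).

Murty, K. G. *"Computational Complexity of Parametric Linear Programming"*, Mathematical Programming, 1980, 19.

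Pierri, D. *"Theoretical Error Bounds for the Value and Policy Function Iteration Algorithms: An Application for Recursive Dynamic Models with Inequality Constraints"*, Manuscript, n.d.

Puterman, M. L. and Brumelle, S. L. *"On the Convergence of Policy Iteration in Stationary Dynamic Programming"*, Mathematics of Operations Research, 1979, 4.

Renegar, J. *"A Polynomial-Time Algorithm, Based on Newton's Method, for Linear Programming"*, Mathematical Programming, 1988, 40.

Santos, M. S. and Rust, J. *"Convergence Properties of Policy Iteration"*, SIAM J. Control and Optimization, 2004, 42(6).

Schweitzer, P. J. *"Iterative Solution of the Functional Equations of Undiscounted Markov Renewal Programming"*, J. Mathematical Analysis and Applications, 1971, 34.

Zhong, H. and Ye, Y. *"Policy Iteration Is Not Polynomial for Deterministic Markov Decision Processes: The Price of Algorithmic Anarchy"*, arXiv:2609.40147, 2026.

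## Appendix

### Proof of Theorem 3.1

Part 1 reduces the algorithm to a recursion on prices. Part 2 controls the barrier. Part 3 studies one slow regime, Part 4 counts iterations, and Part 5 bounds the FPE.

#### Part 1: Reduction to the Corner Simplex

For a vector $\pi$ of $m$ shares, let

$$B(\pi)=-\sum_a\ln(m\pi_a)=\sum_a[m\pi_a-1-\ln(m\pi_a)].$$

Every term of the last sum is nonnegative, and $B$ vanishes only at equal shares. Put

$$Q_{ia}(z)=\rho_{ia}(z)+\beta\sum_{z'}P(z,z')\,o_{ia}(z)\cdot p(z'),\qquad C(\pi)=\frac{\mu(z)}hB(\pi)+\omega h\sum_a\pi_a^2.$$

From $hK$ the next state lies in $hK$, where each iterate is affine. The shares of a good with zero stock enter only the barrier, and so are equal if $\mu>0$. Subtract the equations at the origin from those at $h\mathbf e_i$ and divide by $h$. One iteration $p\to p^+$ becomes, for each $i$ and $z$,

$$\pi\text{ maximizes }\sum_a\pi_aQ_{ia}-C(\pi),\qquad p_i^+=\sum_a\pi_aQ^+_{ia}-C(\pi).\tag{A.1}$$

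A superscript $+$ denotes evaluation at $p^+$.

Comparison with equal shares gives $C(\pi)\le2(1+\|p\|)+1$. Hence $1+\|p^+\|\le(10/\varepsilon)(1+\|p\|)$.

Call $p$ *regular* if it is zero or the output of an evaluation step, and if $1+\|p\|\le(10/\varepsilon)^{2^n}$. The iterates with $t\le2^n$ are regular. So are the prices of each $W^{h,\mu}$, which satisfy $p^+=p$ and $\|p\|\le2/(1-\beta)$.

Define the *score* of an activity of good 1 in regime $r$ as $c_a(F_a-x_r)$. If $p$ is the output of an evaluation step, then

$$Q_{1a}(r)-p_1(r)=\lambda_rc_a(F_a-x_r)+\omega h.\tag{A.2}$$

For $p=0$ the identity holds without the term $\omega h$.

To prove A.2, let $J_i=\frac1{2N}\sum_{\bar r}p_i(r,\bar r)$, so that $Q_{ia}=\rho_{ia}+o_{ia}\cdot[(1-\varepsilon)p(r)+\varepsilon J]$. By (3),

$$J_2=J_1+4\lambda_rU_r,\qquad J_3=J_1-4\lambda_rU_r,\qquad J_4=J_1+4\lambda_rV_r.$$

Storage gives $p_i=J_i-\omega h/\varepsilon$ for $i=2,3,4$. With $G=(p_2+p_3)/2$, the first four entries of $(1-\varepsilon)p+\varepsilon J$ therefore exceed $G+\omega h$ by

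$$(1-\varepsilon)\lambda_rx_r,\qquad4\lambda_rU_r,\qquad-4\lambda_rU_r,\qquad4\lambda_rV_r.$$

The entries of $o_{1a}$ sum to one, so $Q_{1a}=G+\omega h+(1-c_a)\lambda_rx_r+c_a\lambda_rF_a$. Subtracting $p_1=G+\lambda_rx_r$ gives A.2. ■

#### Part 2: Control of the Barrier

**Lemma 1:** *Suppose that $|y_n|\le1$, that $|y_{n+1}|\le2N$, and that each $x_r$ is within $\eta$ of a convex combination of its targets. Then $|\lambda_rx_r|\le1/2$ and*

$$|x_r|,\ |s_j|,\ |1-q_i|\le X,\qquad|d_e|\le\delta/10,\qquad|f_\ell|\le\kappa\ \ (|\ell|<L_j).\tag{A.3}$$

*Proof.* Let $\Theta\ge1$ be the least number such that $|x_j|\le8^{n+1-j}\Theta$ for all $j\le n$. Then $|1-q_i|\le|x_i|+2\le X\Theta$, and so $|d_e|\le3\kappa n\Lambda^nX\Theta\le\delta\Theta/10$. Every level satisfies $|f_\ell|\le4|y_j|+3$. For $j\le n$ this gives

$$|x_j|\le4\cdot8^{n-j}\Theta+3+\Theta/2<8^{n+1-j}\Theta.$$

Hence $\Theta=1$. Similarly $|x_{n+1}|\le8N+4$. The stated bounds follow, the last one because $5\nu L_j^2X\le\kappa$. ■

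Call an iteration $p\to p^+$ *sharp* if A.3 holds at $p^+$ and each regime has a probability vector $w$ on the activities of good 1 such that:

- **(S1)** every activity with $w_a>0$ has a score at $p$ within $\eta$ of the largest score;
- **(S2)** $|x_r^+-\sum_aw_aF_a^+|\le\eta$.

Activities with $w_a>0$ are said to be *used*.

**Lemma 2:** *Let $p$ be regular.*

*(a) If $y_n^+\ge1/4$, then $\mu(r)\le h\varepsilon_5$ in every regime and the iteration is sharp. The activities of good 1 with scores more than $\eta$ below the largest receive a total share of at most $\eta^3$.*

*(b) If $y_{n+1}^+\ge1/4$, then $|y_n^+-1|\le\delta$.*

*Proof.* For $i\in\{5,6\}$ we have $J_i^+=-\omega h/2$. Hence A.1 gives

$$p_i^+(r)=\pi_1-[C(\pi)+\xi]/\varepsilon_i\quad\text{for some }\xi\in[0,\omega].\tag{A.4}$$

Comparison with equal shares, which minimize $\sum\pi_a^2$, gives $(\mu/h)B(\pi)\le\varepsilon_i\pi_1$. Thus $-1\le p_i^+(r)\le1$. In particular $y_n^+\le1$ and $|y_{n+1}^+|\le2N$.

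Take $i=5$ in case (a) and $i=6$ in case (b). The hypothesis forces $p_i^+(r)\ge1/4$ in every regime. Then $16\pi_1\ge4$, so $B(\pi)\ge3-\ln4>1$. It follows that $\mu(r)/h\le\varepsilon_i$.

Now take any good $g$ in any regime, with $m=O(n^3)$ activities. Let $\zeta=(\varepsilon/10)^{2^n+1}$. Compare its shares with the vector that puts $1-\zeta$ on a best activity and spreads $\zeta$ equally. This gives

$$\max_aQ_{ga}-\sum_a\pi_aQ_{ga}+C(\pi)\le2\zeta(1+\|p\|)+\varepsilon_im\ln(1/\zeta)+\omega\le\Lambda\varepsilon_i,\tag{A.5}$$

because $m\ln(1/\zeta)=O(n^52^n)$.

In case (b), apply A.4 and A.5 to good 5. They give $1-p_5^+(r)\le(\Lambda\varepsilon+\omega)/\varepsilon_5\le\eta$. Hence $0\le1-y_n^+\le N\eta\le\delta$.

In case (a), apply A.5 to good 1, and note that $\lambda_r$, $\theta$ and $1/\Lambda$ all exceed $\eta$. By A.2, the activities with scores more than $\eta$ below the largest have total share at most $\Lambda\varepsilon_5/(\lambda_r\eta)\le\eta^3$. Let $\bar w$ be the probability vector proportional to $(\pi_ac_a)_a$. By A.1 and A.2 at $p^+$,

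$$\Big|x_r^+-\sum_a\bar w_aF_a^+\Big|\le\frac{|C(\pi)-\omega h|}{\lambda_r\theta}\le\eta^3.$$

Lemma 1 therefore applies at $p^+$, and $|F_a^+|\le3X$. The low-scoring activities have $\bar w$-mass at most $\eta^2$. Remove them and normalize to obtain $w$. This changes the average by at most $6X\eta^2$, so S2 holds. ■

#### Part 3: One Slow Regime

In Parts 3 and 4, assume that the iterations $t\to t+1$ are sharp for $t_0\le t<T$. All times are integers, and they lie in $(t_0,T]$ unless stated otherwise.

Fix a slow regime $j$ and drop its subscript. Put $D=\max_ed_e\ge0$ and $v=x-D$. The score of $(\ell,e)$ is $c_\ell[f_\ell-v-(D-d_e)]$. By S2, $v\le\max_\ell f_\ell+\eta$, so the largest score is at least $-\eta$. By S1, an activity $(\ell,e)$ used at time $t$ then satisfies

$$D-d_e\le\theta,\qquad f_\ell-v\ge-2\theta,\qquad c_\ell(f_\ell-v)\ge\max_{\ell'}c_{\ell'}(f_{\ell'}-v)-\eta.\tag{A.6}$$

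If $s\ge1/(4L)$, then $f_\ell-f_{-\ell}\ge2\nu$ for $\ell\ge1$, and $2\nu\theta>\eta$. Consequently, even at time $t_0$,

$$s\ge1/(4L)\ \Longrightarrow\ \text{no negative level is used}.\tag{A.7}$$

All statements are symmetric under $(s,\ell)\mapsto(-s,-\ell)$.

The *height* $H(t)$ is the least $H\in\{0,\dots,L\}$ such that $v\le\max_{|\ell|\le H}f_\ell+\eta$ at time $t$. By A.3, $x\ge1/2$ implies $H=L$, and $1\le H<L$ implies $|x|\le\delta$.

**Lemma 3:**

*(i) If $H(t)\le L-2$, the levels used at $t$ satisfy $|\ell|\le H(t)+1$. Hence $H(t+1)\le H(t)+1$.*

*(ii) If $t\ge t_0$ and $s(t)\ge1/(4L)>s(t+1)$, then $H(t+1)=0$.*

*(iii) Let $H(t)\le L-2$ and $1\le i\le n$. If one of $A(t),A(t+1)$ is at most $\Lambda^i/20$ and the other is at least $\Lambda^i/5$, then $H(t+1)=0$.*

*Proof.* (i) Assume $s\ge0$ and write $H=H(t)$. Since $f_\ell\ge f_{-\ell}$ for $\ell\ge0$, it suffices to show that no $\ell\ge H+2$ satisfies the last two inequalities of A.6.

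Suppose first that $2Ls\le H+1$. Then $f_{H+1}\ge f_\ell+\nu$. For $\ell<L$ this follows from $f_\ell=\nu[(2Ls)^2-(\ell-2Ls)^2]$. For $\ell=L$ it follows from $f_L\le-1/L$ and $f_{H+1}\ge-\kappa$. If $f_\ell-v\ge-2\theta$, then

$$c_{H+1}(f_{H+1}-v)-c_\ell(f_\ell-v)\ge c_{H+1}(\nu-2\theta)>\eta,$$

which contradicts A.6.

Suppose next that $2Ls>H+1$. Then $\max_{|\ell'|\le H}f_{\ell'}=f_H$ and $\Delta=f_{H+1}-f_H\ge\nu$. Put $\gamma=f_{H+1}-v$, so that $\gamma\ge\Delta-\eta\ge\Delta/2$. For $\ell=H+1+i<L$ with $i\ge1$, concavity in the level gives

$$c_\ell(f_\ell-v)\le4^{-i}(1+2i)c_{H+1}\gamma\le\tfrac34c_{H+1}\gamma.$$

For $\ell=L$ the left side is at most $4X\theta$, which obeys the same final bound. Since $c_{H+1}\gamma/4>\eta$, A.6 fails again. The bound on $H(t+1)$ follows from S2.

(ii) By A.7, only levels $\ell\ge0$ are used. Each has $f_\ell\le0$ at $t+1$, so S2 gives $v(t+1)\le\eta$.

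(iii) Note that $d_e-d_{e-1}=\kappa(A-\Lambda^e/10)$. If $A\le\Lambda^i/20$, every $e\ge i$ has $D-d_e\ge\kappa$. If $A\ge\Lambda^i/5$, every $e<i$ has $D-d_e\ge\kappa$. By A.6, each index used at $t$ therefore has $D-d_e\ge\kappa$ at $t+1$. By (i) and A.3, each used level has $f_\ell\le\kappa$ at $t+1$. Hence $v(t+1)\le\eta$. ■

A *climb* is an interval $[b,b']$ with $b'-b\ge L-3$ on which $1\le H\le L-2$. During a climb, $|x|\le\delta$.

**Lemma 4:** *Let $t_0\le t<t'\le T$. Suppose that $s(t)\le-1/2$, $s(t')\ge1/2$ and $x(t')\ge1/2$. Then $(t,t')$ contains a climb on which $s>-1/2$. The same holds with $s$ replaced by $-s$.*

*Proof.* Let $t_1$ be the last time before $t'$ with $s\le-1/(4L)$. By Lemma 3(ii) and symmetry, $H(t_1+1)=0$. Also $H(t')=L$. Let $b'+1$ be the first time after $t_1$ with $H\ge L-1$, and let $b-1$ be the last earlier time with $H=0$. By Lemma 3(i), these two times differ by at least $L-1$. ■

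**Lemma 5:** *Suppose that on $[b,b']$ the input $y$ stays within $\sigma$ of a fixed element of $\{0,1\}$, where $\delta\le\sigma\le\Lambda^{-n}$. Let $t^*$ be the first time in $(b,b']$ with $x>\delta$, or $\infty$ if there is none.*

*(i) On $(b,b']$, $|x|\le\delta$ before $t^*$ and $|x-1|\le5\sigma$ after $t^*$.*

*(ii) If $|A|\le2$ on $[b,b']$ and $b'-b\ge L+1$, then $t^*<\infty$.*

*Proof.* By symmetry assume $|s-1|\le2\sigma$. Then $0=f_0<\dots<f_{L-1}\le\kappa$ and $|f_L-1|\le4\sigma$. By A.7, only nonnegative levels are used.

(i) By S2, $x\ge-\delta/10-\eta\ge-\delta$ on $(b,b']$. If $x(t)>\delta$, then $v(t)>\kappa+2\theta$, and A.6 permits only level $L$. Hence $|x(t+1)-1|\le4\sigma+\delta/10+\eta\le5\sigma$, and the argument repeats.

(ii) Suppose $t^*=\infty$. Since $|A|\le2$, only the index $e=0$ is used and $v=x$. Let $\ell_t$ be the least level used at $t$. For $b<t<b'$, S2 gives $v(t)\ge f_{\ell_{t-1}}(s(t))-\eta$. So the levels $0,\dots,\ell_{t-1}$ have scores at most $\eta$, while $(L,0)$ has score at least $\theta/2>2\eta$. Thus $\ell_t>\ell_{t-1}$. It follows that only level $L$ is used at time $b+L$. Then $x(b+L+1)>\delta$, a contradiction. ■

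#### Part 4: The Number of Iterations

**Lemma 6:** *Let $2\le j\le n+1$. Let $[b,b']$ be a climb of regime $j$ on which $y_{j-1}$ stays within $\delta$ of a fixed element of $\{0,1\}$. Then at some time in $[b,b']$, $|x_i-1|\le\Lambda^{-n}$ for all $i<j$.*

*Proof.* Put $I_i=[b+4(j-i),\,b'-2(j-i)]$ and $\sigma_i=5^{j-i}\delta\le\Lambda^{-n}/2$. The interval $I_1$ has length at least

$$L_j-3-6(j-1)\ge L_{j-1}+1.$$

The following claim is proved by downward induction on $i=j-1,\dots,1$:

> On $I_i$, either $|x_i|\le\delta$ throughout or $|x_i-1|\le\sigma_i$ throughout. Moreover $|1-q_i|\le\Lambda^{-n}$ on $I_i$.

Write $I_{i+1}=[t_1,t_2]$. By the hypothesis or by induction, Lemma 5 applies to regime $i$ on this interval with $\sigma=\sigma_{i+1}$. Let $t^*$ be the time it defines. On the same interval, the induction hypothesis and A.3 give

$$|A_j-\Lambda^i(1-q_i)|\le2+2X\Lambda^{i-1}\le\Lambda^i/100.$$

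The height of regime $j$ stays positive during its climb. By Lemma 3(iii), $1-q_i$ therefore cannot be at most $1/100$ and at least $1/4$ at two consecutive times of $I_{i+1}$, in either order.

For the fast regime $i'$, S1 and S2 give

$$\begin{aligned}x_i(t)\le\tfrac13&\ \Longrightarrow\ |1-q_i(t+1)-x_i(t+1)|\le\eta,\\ x_i(t)\ge\tfrac23&\ \Longrightarrow\ |q_i(t+1)-x_i(t+1)|\le\eta.\end{aligned}\tag{A.8}$$

Suppose that $t_1+3\le t^*\le t_2-2$. There are two cases.

- If $x_i(t^*)>1/3$, then $1-q_i(t^*-1)\le\delta+\eta$ and $1-q_i(t^*)\ge1/3-\eta$.
- If $x_i(t^*)\le1/3$, then $1-q_i(t^*+1)\ge1-\sigma_i-\eta$ and $1-q_i(t^*+2)\le\sigma_i+\eta$.

Both cases have just been excluded. So $t^*\le t_1+2$ or $t^*\ge t_2-1$. By Lemma 5(i), one of the two alternatives for $x_i$ holds throughout $[t_1+3,t_2-2]$. Then A.8 gives the bound on $q_i$ on $[t_1+4,t_2-2]=I_i$. This proves the claim.

On $I_1$ it follows that $|A_i|\le2$ for all $i<j$. Lemma 5(ii) now excludes the alternative $|x_i|\le\delta$ for each such $i$. ■

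For $0\le j\le n-1$ and $\iota\in\{0,1\}$, call a time *$(j,\iota)$-settled* if $|x_{j+1}-\iota|\le0.1$ and $|x_i-1|\le0.1$ for all $1\le i\le j$.

**Lemma 7:** *A $(j,0)$-settled time and a $(j,1)$-settled time differ by at least $2^j$.*

*Proof.* For $j=0$ the two times are distinct. Let $j\ge1$, and let $t<t'$ be the two times. Both are $(j-1,1)$-settled. Since $y_j=x_{j+1}$, Lemma 4 gives a climb of regime $j$ in $(t,t')$, on which $|x_j|\le\delta$. This climb contains a $(j-1,0)$-settled time $t''$, trivially if $j=1$ and by Lemma 6 otherwise. By induction, $t''-t$ and $t'-t''$ are both at least $2^{j-1}$. ■

#### Part 5: Bound of the Fixed Point Error

Let $p^*$ be the prices of $W^h$. By A.4 and comparison with $\pi_1=1$, $p_6^*(r)\ge1-2\omega/\varepsilon$. Hence $y_{n+1}^*\ge1-2N\eta$. In regime $n+1$, the Bellman inequality for the activity $a=(L_{n+1},0)$ reads $p_1^*\ge Q^*_{1a}-\omega h$. By A.2,

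$$x_{n+1}^*\ge4y_{n+1}^*-3\ge1-8N\eta.$$

Suppose that $\|W_T-W^h\|\le h/(10^4n)$ for some $T\le2^{n-1}$, possibly after adding a function of $z$ to $W_T$. Then the prices at $T$ are within $\lambda_{n+1}/5$ of $p^*$. Consequently $x_{n+1}(T)\ge1/2$ and $y_{n+1}(T)\ge3/4$.

At time 0, $y_n=y_{n+1}=1-N$. Thus $T\ge1$, and Lemma 2(b) gives $y_n(T)\ge1-\delta$. Let $t_0<T$ be the last time before $T$ with $y_n<1/4$. By Lemma 2(a), all iterations between $t_0$ and $T$ are sharp. Also $y_{n+1}(t_0)<1/4$, directly if $t_0=0$ and by Lemma 2(b) otherwise.

Apply Lemma 4 to regime $n+1$ between $t_0$ and $T$. It gives a climb on which $y_{n+1}>1/4$, and hence $|y_n-1|\le\delta$. By Lemma 6, this climb contains a time $t'$ at which $x_1,\dots,x_n$ are all within $\Lambda^{-n}$ of 1. This time is $(n-1,1)$-settled.

Next apply Lemmas 4 and 6 to regime $n$ between $t_0$ and $t'$. They give an $(n-1,0)$-settled time $t''\in(t_0,t')$. By Lemma 7,

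$$T\ge t'\ge t''+2^{n-1}>2^{n-1},$$

a contradiction.

It remains to bound $W^h$. Set $\omega=0$ and keep the other data. The solution is then $k\cdot\bar p(z)$, where $\bar p_i=\max_aQ_{ia}$, because PLA reproduces linear functions. In every regime $\bar p_5=\bar p_6=1$, and A.2 gives $x_r=\max_aF_a$. By Lemma 1, $|\lambda_rx_r|\le1/2$.

In a regime, the prices of goods 2, 3 and 4 equal $J_i$, so they are bounded by $\|\bar p\|/2$. The price of good 1 is then bounded by $\|\bar p\|/2+1/2$. Prices at the pairs are bounded by $\beta\|\bar p\|$. Hence $\|\bar p\|\le1$. Restoring $\omega$ changes the solution by at most $2\eta$, so $\|W^h\|\le2$. ■■

### Proof of Theorem 3.2

The prices of $W^{h,\mu}$ are the fixed point of a $\beta$-contraction that depends continuously on $\mu\ge0$. They are therefore continuous in $\mu$. At $\mu=0$, Part 5 and Lemma 2(b) give $|y_n-1|\le\delta$. For $\mu>h\varepsilon_5$, Lemma 2(a) gives $y_n<1/4$. Let $\bar\mu$ be the least parameter with $y_n=1/2$.

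For $\mu\le\bar\mu$, the iteration $p\to p$ is sharp. In each regime, S2 shows that some used activity has score at most $\eta$. By S1, all scores are at most $2\eta$. Hence $|x_r-\max_aF_a|\le2\theta$, and A.3 gives

$$|x_j-\psi(y_j)|\le\delta\qquad(j\le n).$$

The function $\psi$ is 4-Lipschitz, with $\psi(0)=\psi(1)=1$ and $\psi(1/2)=0$.

We claim that $[0,\bar\mu]$ contains $2^{n-j}+1$ increasing parameters, starting at 0, at which $x_j$ is alternately within $5^{n+1-j}\delta$ of 1 and of 0. For $j=n$, take $0$ and $\bar\mu$. Given such parameters for $j$, we have $|x_{j-1}-1|\le5^{n+2-j}\delta$ at all of them. Between two consecutive ones there is a parameter with $x_j=1/2$, and there $|x_{j-1}|\le\delta$. This proves the claim.

Take $j=1$. At these parameters the two scores in regime $1'$ differ by $|2x_1-1|>1/2$, and the better activity alternates. By Lemma 2(a), the worse one has share at most $\eta^3$. ■■

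### Proof of Proposition 3.3

Let $b(z)=\sum_im_i(z)\ln m_i(z)$, so that $\sum_{i,a}\ln\pi_{ia}=-b(z)-\sum_iB(\pi_i)$. Let $\bar\pi$ denote equal shares, and put

$$E(k,z)=\Phi(W^h,0;k,z,\bar\pi)-W^h(k,z).$$

If $b(z)=0$, there is no choice in state $z$ and $E=0$ at the vertices. For large $M$, set $\mu_0(k,z)=M+E(k,z)/b(z)$, with $0/0=0$.

By optimality, $0\le\mu_0\sum_iB(\pi_i)\le u(\pi)-u(\bar\pi)$. As $M\to\infty$, this forces $\pi\to\bar\pi$, and then $\mu_0\sum_iB(\pi_i)\to0$.

In the evaluation step, the term $-Mb(z)$ contributes a function of $z$ alone, whatever the shares. The rest of $W_1$ converges to the unique solution of $W=\Phi(W,0;k,z,\bar\pi)-E$, which is $W^h$.

A function of $z$ does not affect the next improvement step. With $\mu_1=0$, the new shares therefore maximize $\Phi(W^h,0;k,z,\cdot)$ up to $o(1)$ at every vertex. Hence $\|W_2-W^h\|\le o(1)/(1-\beta)$, which is below $\tau$ for large $M$. ■■
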